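# Topology of Weakly Convex and Chebyshev Sets: Norms versus Quasiballs

Claude

*Autonomous unpublished manuscript*

We study the possible shapes of a set that has unique nearest points in a tube around it, with no smoothness assumed of the gauge. The answer depends on the symmetry of the gauge. For an arbitrary norm on $\mathbb R^n$, the link of every point of such a set is contractible or a homotopy sphere, as in the Euclidean case. A dense open part of the set is a union of homology manifolds. For weakly convex sets in uniformly convex Banach spaces, the local Betti numbers at a point have sum at most one. For nonsymmetric quasiballs the restrictions on links disappear. Every compact polyhedron is homeomorphic to a set that is weakly convex with respect to a bounded strictly convex quasiball, which can be taken arbitrarily close to a cube. Up to piecewise linear homeomorphism, the compact polyhedra that are Chebyshev with respect to a bounded finite-dimensional quasiball are exactly the collapsible ones.

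*Keywords:* Weak convexity, positive reach, Chebyshev set, quasiball, local homology, collapsibility

*2020 Mathematics Subject Classification:* 41A65, 52A21, 52A30, 57Q10

## 1. Introduction

Let $E$ be a real normed space. A *quasiball* is a closed convex set $M\ne E$ with $0\in\operatorname{int}M$. All quasiballs in this paper are bounded. The Minkowski functional $\mu_M(x)=\inf\{t>0\mid x\in tM\}$ is then a norm exactly when $M=-M$.

The letter $A$ always denotes a nonempty closed subset of $E$. Its *$M$-distance* function and *$M$-projection* are
$$\varrho_M(x,A)=\inf_{a\in A}\mu_M(x-a),\qquad P_M(x,A)=\{a\in A\mid \mu_M(x-a)=\varrho_M(x,A)\}.$$
When the projection is a single point, we denote that point by $P(x)$. The *proximal normal cone* at $a\in A$ is
$$Y(a)=\{y\in E\mid \exists t>0:\ a\in P_M(a+ty,A)\}.$$

Following Ivanov [14], we call $A$ *weakly convex* with respect to (w.r.t.) $M$ if
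$$a\in P_M(a+z,A),\qquad \forall a\in A,\ \forall z\in Y(a)\cap\partial M.$$
We call $A$ *$M$-regular* if, in addition, the $M$-projection is single-valued and continuous on $\{x\mid\varrho_M(x,A)<1\}$. The set $A$ has *positive reach* w.r.t. $M$ if it is $rM$-regular for some $r>0$. It is *Chebyshev* w.r.t. $M$ if the $M$-projection is single-valued on $E$.

In finite dimensions, positive reach just means that nearest points are unique in some tube around $A$ (Lemma 4.2). This is Federer's definition [12]. In infinite dimensions uniqueness alone is too weak, even in a Hilbert space [25]. There the theory was developed by Clarke, Stern and Wolenski [9] for Hilbert spaces, and by Bernard, Thibault and Zlateva [6] for Banach spaces with moduli of convexity and smoothness of power type. Ivanov removed both the smoothness and the symmetry of the ball. The following is a special case of Theorem 2.5 in [14].

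**Proposition 1.1.** *Let $M$ be a bounded uniformly convex quasiball in a Banach space. Then every closed set that is weakly convex w.r.t. $M$ is $M$-regular.*

Thus the basic analytic property of these sets survives both generalizations. We ask whether their geometry survives too. In the Euclidean case it is very restricted, see [12], [17], [19].

**Proposition 1.2.** *Let $A\subset\mathbb R^n$ have positive reach w.r.t. the Euclidean ball. Then all normal and tangent cones of $A$ are convex. If $A$ is a topological manifold without boundary, then it is a $C^{1,1}$ submanifold.*

In particular, such a set cannot branch like the letter Y or like a book with three pages. Euclidean Chebyshev sets in $\mathbb R^n$ are even convex, by the theorem of Bunt and Motzkin.

For nonsmooth norms these convexity statements fail. Chebyshev sets need not be convex, even when they are compact, see [4], [8], [21]. Much work, most recently [24], concerns the norms for which all Chebyshev sets are convex. For a general norm on $\mathbb R^n$ it is classical that Chebyshev sets and their nonempty intersections with balls are contractible [4], [23]. This does not exclude branching, and we know of no earlier result that does.

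We show that the two generalizations in [14] have opposite effects. Without smoothness, the local homotopy types in finite dimensions remain the Euclidean ones. Without symmetry, every compact polyhedron occurs. To pass from the first situation to the second it is enough to add a small linear functional to a suitable strictly convex norm.

Sections 2 and 3 state the results for norms and for nonsymmetric quasiballs. Section 4 collects standard facts about projections. The results for norms are proved in Sections 5 and 6, and those for quasiballs in Sections 7–9.

## 2. Weakly convex sets in a normed space

In this section $M$ is the unit ball of $E$. We call the open cone
$$L(a)=E\setminus Y(a)$$
the *link* of $A$ at $a$. Lemma 5.1 justifies the name. It shows that, for singular homology with any coefficients,
$$H_q(A,A\setminus\{a\})\cong\widetilde H_{q-1}(L(a)). \tag{1}$$
It also shows that $L(a)$ is homotopy equivalent to the usual link whenever $A$ is homeomorphic to a compact polyhedron. We regard the empty set as the sphere $S^{-1}$.

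**Theorem 2.1.** *Let $A$ have positive reach in a normed space $E$, and let $a\in A$.*

(i) *If $Y(a)\neq-Y(a)$, then $L(a)$ is contractible.*

(ii) *For every field $\mathbb F$,*
$$\sum_{q\ge0}\dim H_q(A,A\setminus\{a\};\mathbb F)\le1.$$

(iii) *If $\dim E<\infty$, then $L(a)$ is contractible or homotopy equivalent to $S^{k-1}$ for some $k\in\{0,\dots,\dim E\}$.*

The norm need not be smooth or strictly convex. By Proposition 1.1, assertions (i) and (ii) apply to every closed weakly convex set in a uniformly convex Banach space.

**Corollary 2.2.** (i) *Let $A$ be a Chebyshev set in a finite-dimensional normed space and let $a\in A$. Then $A\setminus\{a\}$ is contractible or homotopy equivalent to a sphere.*

(ii) *Let a finite $k$-dimensional simplicial complex, $k\ge1$, be homeomorphic to a set of positive reach in a normed space. Then each of its $(k-1)$-simplices lies in at most two $k$-simplices. If the space is finite-dimensional, then the link of each vertex is contractible or homotopy equivalent to a sphere.*

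We say that $a$ has *type $k$* if $L(a)\simeq S^{k-1}$. By (1), an open subset of $A$ consisting of points of type $k$ has the local homology of $\mathbb R^k$ everywhere. That is, it is a *homology $k$-manifold*.

**Theorem 2.3.** *Let $A$ have positive reach in a finite-dimensional normed space. Suppose that $a\in A$ has type $k$ and that no point near $a$ has a larger type. Then some neighborhood of $a$ in $A$ is a homology $k$-manifold. The points that have such a neighborhood, for some $k$, form a dense open subset of $A$.*

We do not know whether these homology manifolds are always topological manifolds.

## 3. Weakly convex sets for a nonsymmetric quasiball

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^N$. For $0<\delta\le\frac1{4N}$ put
$$\psi(y)=|y|-2\sum_{i=1}^Ny_i,\qquad \mu(y)=\|y\|_\infty+\delta\psi(y),\qquad M_{N,\delta}=\{y\mid\mu(y)\le1\}. \tag{2}$$
Then $\mu(y)\ge\delta|y|$, and $M_{N,\delta}$ is a bounded quasiball with Minkowski functional $\mu$. It is strictly convex by Lemma 7.1, and it tends to the cube as $\delta\to0$. The functional $\mu$ differs from the strictly convex norm $\|y\|_\infty+\delta|y|$ by a linear term.

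For a simplicial complex $K$ on the vertex set $\{1,\dots,N\}$ put
$$S_K=\{a\in\mathbb R^N\mid a\ge0,\ |a|=1,\ \operatorname{supp}a\in K\}.$$
Here $\operatorname{supp}a=\{i\mid a_i\neq0\}$, and inequalities between vectors are coordinatewise. Radial projection is a homeomorphism of the standard realization of $K$ onto $S_K$.

**Theorem 3.1.** *For every $N$ and every $\delta\in(0,\frac1{4N}]$ there is $r_0>0$ such that $S_K$ is $r_0M_{N,\delta}$-regular for every simplicial complex $K$ on $N$ vertices. Hence every compact polyhedron is homeomorphic to a set that is weakly convex w.r.t. a bounded strictly convex quasiball in some $\mathbb R^N$.*

This includes all finite graphs and the suspension of the Poincaré homology sphere, in contrast with Corollary 2.2. It also includes Kervaire's nonsmoothable manifold [16], in contrast with Proposition 1.2.

For Chebyshev sets there is a global obstruction, which is stronger than contractibility. An *elementary collapse* of a simplicial complex deletes two simplices $\sigma\subsetneq\tau$, where $\tau$ is the only simplex that properly contains $\sigma$. A complex is *collapsible* if elementary collapses reduce it to a vertex. A compact polyhedron is *collapsible* if it is piecewise linearly (PL) homeomorphic to a collapsible complex, see [20].

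**Theorem 3.2.** *For a nonempty compact polyhedron $X$ the assertions (i)–(iii) are equivalent:*

(i) *$X$ is collapsible;*

(ii) *for some $N$, $X$ is PL homeomorphic to a polyhedron in $\mathbb R^N$ that is Chebyshev w.r.t. $M_{N,\delta}$ for all sufficiently small $\delta>0$;*

(iii) *$X$ is PL homeomorphic to a connected polyhedron in some $\mathbb R^n$ that has positive reach w.r.t. some bounded quasiball.*

*If $\dim X\le2$, they are also equivalent to*

(iv) *$X$ is homeomorphic to a set in some $\mathbb R^n$ that is Chebyshev w.r.t. a bounded strictly convex quasiball.*

Chebyshev sets in $\mathbb R^n$ are connected and have positive reach. So Theorem 3.2 classifies the compact Chebyshev polyhedra for all bounded quasiballs at once. For example, every finite tree occurs. The dunce hat and Bing's house are contractible but do not satisfy even (iv). The implication (iii) ⇒ (i) also explains why the sets in Theorem 3.1 have to be curved. We prove it in a stronger form.

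**Theorem 3.3.** *Let $K$ be a finite connected geometric simplicial complex in $\mathbb R^n$ whose union has positive reach w.r.t. a bounded quasiball. Then the barycentric subdivision of $K$ is collapsible.*

When the union is convex, this is a theorem of Adiprasito and Benedetti [1]. Collapsible polyhedra were earlier given injective metrics by Mai and Tang [18] and median structures by van de Vel [22]. We use the latter result to prove (i) ⇒ (ii).

**Remark 3.4.** Some restriction on the dimension is needed in (iv). By [2], every compact contractible manifold of dimension at least five is homeomorphic to a collapsible complex, so it satisfies (iv). A collapsible PL manifold, however, is a ball [20].

## 4. Some properties of the M-projection

The facts in this section are standard, see [4], [14], [23]. We include proofs because $M$ may be nonsymmetric and need not be strictly convex. We write $\mu=\mu_M$ and $\varrho=\varrho_M(\cdot,A)$.

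**Lemma 4.1.** (i) *If $a\in P_M(x,A)$ and $y\in[a,x]$, then $a\in P_M(y,A)$.*

(ii) *Let $A$ be $M$-regular, $a\in A$ and $\mu(y)<1$. Then $P(a+y)=a$ iff $y\in Y(a)$. The cone $Y(a)$ is closed.*

**Proof.** For $b\in A$ we have
$$\mu(x-y)+\mu(y-a)=\mu(x-a)\le\mu(x-b)\le\mu(x-y)+\mu(y-b).$$
This gives (i). The equivalence in (ii) follows from (i) and weak convexity. Closedness then follows from the continuity of $P$. □

**Lemma 4.2.** *Let $\dim E<\infty$, and let the $M$-projection be single-valued on $\{\varrho<1\}$. Then $A$ is $M$-regular. In particular, a Chebyshev set is $rM$-regular for all $r>0$.*

**Proof.** Continuity of $P$ follows from compactness. Let $z\in Y(a)\cap\partial M$, and let $t$ be the largest number in $(0,1]$ with $a\in P_M(a+tz,A)$. Suppose that $t<1$, and put $x=a+tz$.

For small $\varepsilon>0$ we have $\varepsilon<\varrho<1$ on $x+\varepsilon M$. By Brouwer's theorem this set contains a point $y$ with
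$$y=x+\varepsilon\,\frac{y-P(y)}{\varrho(y)}.$$
Then $x\in[P(y),y]$, so $P(y)=P(x)=a$ and $y=a+(t+\varepsilon)z$. This contradicts the choice of $t$. □

**Lemma 4.3.** *Let $\dim E<\infty$, let $A$ be Chebyshev, and put $f(a)=\mu(x-a)$ for a fixed $x\in E$. Then:*

(i) *for $r\in(0,\infty]$, the set $\{a\in A\mid f(a)<r\}$ is empty or contractible;*

(ii) *$P(x)$ is the only local minimizer of $f$ on $A$.*

**Proof.** For $a\in A$ and $t\in[0,1]$ put $y_t=a+t(x-a)$. Then
$$f(P(y_t))\le\mu(x-y_t)+\mu(y_t-P(y_t))\le\mu(x-y_t)+\mu(y_t-a)=f(a).$$
The second inequality is strict unless $P(y_t)=a$. The homotopy $(a,t)\mapsto P(y_t)$ proves (i).

If $a$ is a local minimizer, then $P(y_t)=a$ for small $t>0$, so $x-a\in Y(a)$. Lemmas 4.1 and 4.2 give $P(x)=a$. □

## 5. Symmetry excludes branching

In this section $M$ is the unit ball of a normed space $E$, and $B=\operatorname{int}M$. After a dilation and a translation we may assume that $A$ is $M$-regular and that $a=0$. Put $Y=Y(0)$ and $L=L(0)$.

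For $x\in B$ we have $\|P(x)\|\le2\|x\|$, and $P(x)=0$ iff $x\in Y$. In particular $(A\cap B)\setminus\{0\}\subset L$. For $0<\varepsilon\le\frac14$ define
$$\pi_\varepsilon(x)=P\Big(\frac{\varepsilon x}{2\|x\|}\Big),\qquad x\in L.$$
This map is continuous, its values lie in $A\setminus\{0\}$, and $\|\pi_\varepsilon(x)\|\le\varepsilon$.

**Lemma 5.1.** (i) *The map $\pi_\varepsilon:L\to L$ is homotopic to the identity.*

(ii) *The isomorphism (1) holds.*

(iii) *Suppose that a neighborhood of $0$ in $A$ is homeomorphic to the open cone over a compact space $Z$, with $0$ as the vertex. Then $L\simeq Z$.*

**Proof.** (i) Move $x$ radially to $x'=\varepsilon x/(2\|x\|)$, and then along $[x',P(x')]$. This segment lies in $B$, and $P$ has the constant value $P(x')\ne0$ on it. Hence it misses $Y$.

(ii) Put $U=\{\varrho<1\}$. The segments $[x,P(x)]$ deform the pair $(U,U\setminus P^{-1}(0))$ onto $(A,A\setminus\{0\})$. The set $P^{-1}(0)=Y\cap B$ is closed in $U$ and lies in the open set $B\subset U$. By excision,
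$$H_q(A,A\setminus\{0\})\cong H_q(B,B\setminus Y)\cong\widetilde H_{q-1}(L).$$

(iii) Choose a cone neighborhood $V\subset B$ of $0$ in $A$, and then $\varepsilon$ with $A\cap\varepsilon M\subset V$. Choose a smaller concentric cone $V'\subset\frac\varepsilon2M$. For $b\in V'\setminus\{0\}$ the path
$$P(tb),\qquad 1\le t\le\frac{\varepsilon}{2\|b\|},$$
joins $b$ to $\pi_\varepsilon(b)$ in $V\setminus\{0\}$. The inclusion $V'\setminus\{0\}\to V\setminus\{0\}$ is a homotopy equivalence. Together with (i), this shows that $\pi_\varepsilon:L\to V\setminus\{0\}$ is a homotopy inverse of the inclusion. □

The symmetry of the norm enters through the next lemma.

**Lemma 5.2.** *If $y,y'\in Y\cap B$ and $y+y'\in A$, then $y+y'=0$.*

**Proof.** Put $b=y+y'$. Since $P(y)=P(y')=0$,
$$\|y\|\le\|y-b\|=\|-y'\|=\|y'\|\le\|y'-b\|=\|-y\|=\|y\|.$$
So $b$ is also a nearest point to $y$, and uniqueness gives $b=0$. □

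**Lemma 5.3.** *Let $Y=-Y$, and let $b,b'\in A\setminus\{0\}$ have norms at most $\frac14$. Then at least one of the segments $[b,b']$ and $[-b,b']$ misses $Y$.*

**Proof.** The points $b$, $-b$ and $b'$ are not in $Y$. If both segments meet $Y$, there are therefore $s,s'>0$ such that
$$y=b'+sb\in Y,\qquad y'=b'-s'b\in Y.$$

We claim that $\|y\|<s$. If $s>1$, then $\|y\|\le(1+s)/4<s$. If $s\le1$, then $y\in Y\cap B$, so $\|y\|\le\|y-b'\|\le s/4$. In the same way, $\|y'\|<s'$. Hence
$$b=\frac{y}{s+s'}+\frac{-y'}{s+s'}$$
is a sum of two points of $Y\cap B$. This contradicts Lemma 5.2. □

**Lemma 5.4.** *Let $Y=-Y$, and let $p_1,p_2:L\times L\to L$ be the projections. Then $L\times L$ is the union of two open sets $W_+$ and $W_-$ such that, as maps into $L$,*
$$p_1\simeq p_2\ \text{ on }W_+,\qquad -p_1\simeq p_2\ \text{ on }W_-.$$

**Proof.** Write $\pi=\pi_{1/4}$ and put
$$W_\pm=\{(x,x')\in L\times L\mid [\pm\pi(x),\pi(x')]\cap Y=\emptyset\}.$$
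These sets are open because $Y$ is closed. They cover $L\times L$ by Lemma 5.3. The segments give homotopies from $\pm\pi p_1$ to $\pi p_2$ on $W_\pm$. It remains to apply Lemma 5.1(i). □

## 6. Proofs of Theorems 2.1, 2.3 and Corollary 2.2

The cup product argument below adapts Farber's method of zero divisors [11]. Grant, Lupton and Oprea [13] used that method to show that spaces of finite type and of topological complexity one are homotopy spheres.

**Proof of Theorem 2.1.** We keep the notation of Section 5.

(i) Take $z\in Y$ with $\|z\|=\frac12$ and $-z\notin Y$. Choose $\varepsilon\le\frac14$ with $-z+\varepsilon M\subset L$. For $x\in L$ and $t\in[0,1]$ the point $\pi_\varepsilon(x)-tz$ belongs to $B$. By Lemma 5.2 it is not in $Y$. Thus $\pi_\varepsilon$ is homotopic in $L$ to a map into the convex set $-z+\varepsilon M$. By Lemma 5.1(i), $L$ is contractible.

From now on we may assume that $Y=-Y$ and $L\neq\emptyset$.

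Suppose first that $L$ is disconnected. If $x$ and $x'$ lie in different components, then $(x,x')\in W_-$, so $x'$ lies in the component of $-x$. Hence there are exactly two components, $C$ and $-C$, and $C\times C\subset W_+$. Fixing the second variable in the homotopy $p_1\simeq p_2$, we obtain a contraction of $C$. So $L\simeq S^0$, and (ii) and (iii) hold. We may therefore assume that $L$ is connected.

(ii) Let $\iota(x)=-x$. Take nonzero classes $\alpha\in H^i(L;\mathbb F)$ and $\beta\in H^j(L;\mathbb F)$ with $i,j>0$. The class $p_1^*\alpha-p_2^*\alpha$ vanishes on $W_+$, and $p_1^*\iota^*\beta-p_2^*\beta$ vanishes on $W_-$. Since these open sets cover $L\times L$, the product of the two classes is zero:
$$(\alpha\smile\iota^*\beta)\times1-\alpha\times\beta-(-1)^{ij}\,\iota^*\beta\times\alpha+1\times(\alpha\smile\beta)=0.$$

Over a field, the cross product $H^*(L)\otimes H^*(L)\to H^*(L\times L)$ is injective. Comparing the terms in which both degrees are positive, we get
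$$\alpha\otimes\beta=-(-1)^{ij}\,\iota^*\beta\otimes\alpha.$$
So $\beta$ is a multiple of $\alpha$. Thus the reduced cohomology of $L$ has total dimension at most one. The same then holds for its reduced homology, and (1) gives (ii).

(iii) We first show that the integral homology of $L$ is finitely generated. Let $z\in Y$ be a unit vector, and let $b\in A$ with $0<t=\|b\|<1$. Since $P(tz)=0$, we have $\|tz-b\|\ge t$. So $b/\|b\|$ belongs to the compact set
$$Q=\{d\in\partial M\mid \|d-z\|\ge1\ \ \forall z\in Y\cap\partial M\}\subset L.$$
By Lemma 5.1(i), the identity of $L$ is homotopic to a map into $Q$. Since $Q$ lies in a compact polyhedron inside the open set $L$, finite generation follows.

Torsion would produce two independent classes over some finite field. Hence, by (ii), the reduced integral homology of $L$ either vanishes or is a single group $\mathbb Z$.

Next fix $x_0\in L$. The open sets $L_\pm=\{x\mid(x,x_0)\in W_\pm\}$ cover $L$, and their inclusions into $L$ are null-homotopic. A connected manifold with such a cover has a free fundamental group, by a theorem of Fox, see [10]. So $\pi_1(L)$ is trivial or $\mathbb Z$. If it is trivial, the theorems of Hurewicz and Whitehead show that $L$ is contractible or a homotopy sphere.

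Let $\pi_1(L)=\mathbb Z$. Then $H_q(L)=0$ for $q\ge2$. Fix such a $q$ and put $R=\mathbb Z[t,t^{-1}]$, so that $H_q(L;R)$ is the homology of the universal cover. The exact sequence
$$H_q(L;R)\xrightarrow{\,t-1\,}H_q(L;R)\to H_q(L)=0$$
shows that $t-1$ acts surjectively on $H_q(L;R)$.

The inclusions of $L_\pm$ induce zero maps into this module, and the covering is trivial over $L_+\cap L_-$. Hence the Mayer–Vietoris sequence embeds $H_q(L;R)$ in $H_{q-1}(L_+\cap L_-)\otimes R$. A nonzero Laurent polynomial with coefficients in an abelian group cannot be divisible by all powers of $t-1$. So $H_q(L;R)=0$. The universal cover is therefore contractible, and $L\simeq S^1$.

Finally, $k\le\dim E$ because $L$ is an open subset of $E$. □

**Proof of Corollary 2.2.** If $A$ is Chebyshev, Lemmas 4.1 and 4.2 give $a+L(a)=P^{-1}(A\setminus\{a\})$. The segments $[x,P(x)]$ deform this set onto $A\setminus\{a\}$. So (i) follows from Theorem 2.1(iii).

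Suppose that a $(k-1)$-simplex lies in $m\ge1$ simplices of dimension $k$. At its barycenter the $k$-th local Betti number equals $m-1$, so $m\le2$ by Theorem 2.1(ii). The last assertion follows from Lemma 5.1(iii) and Theorem 2.1(iii). □

**Proof of Theorem 2.3.** We use coefficients in $\mathbb F=\mathbb Z/2$. The set $A$ is a Euclidean neighborhood retract. Let $\omega$ be its dualizing complex, and let $\mathcal H_q$ be the cohomology sheaf of $\omega$ in degree $-q$. For open $W\subset A$ and $b\in A$ there are natural isomorphisms (see [7, Ch. V] and [15, Ch. III])
$$(\mathcal H_q)_b\cong H_q(A,A\setminus\{b\}),\qquad H^{-q}(W;\omega)\cong H^q_c(W)^*,\qquad H_c^{-q}(W;\omega)\cong H_q(W). \tag{3}$$

Choose a connected open neighborhood $V$ of $a$ on which $\mathcal H_q=0$ for $q>k$, and on which $\mathcal H_k$ has a section $s$ with $s_a\ne0$. The support $S$ of $s$ is closed in $V$. We show that $S=V$.

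Since $\mathcal H_q=0$ for $q>k$, (3) identifies the sections of $\mathcal H_k$ over an open set $W\subset V$ with $H^k_c(W)^*$. Thus $s$ is a nonzero functional on $H_c^k(V)$ that vanishes on the image of $H^k_c(V\setminus S)$. The exact sequence
$$H^k_c(V\setminus S)\to H^k_c(V)\to H^k_c(S)$$
gives $H^k_c(S)\neq0$.

By Theorem 2.1(ii), on $S$ all $\mathcal H_q$ with $q\ne k$ vanish, and $s$ generates every stalk of $\mathcal H_k$. So $\omega|_S\cong\mathbb F_S[k]$, and $H_c^0(S;\omega)=H^k_c(S)\ne0$.

On the other hand, by (3) and the exact sequence with compact supports, $H^0_c(S;\omega)$ is the cokernel of $H_0(V\setminus S)\to H_0(V)$. As $V$ is connected, $V\setminus S$ must be empty. By Theorem 2.1(iii), every point of $V$ has type $k$.

For the density statement, let $W\subset A$ be nonempty and open. Then $H_c^0(W;\omega)=H_0(W)\neq0$, so some point of $W$ has nonzero local homology and hence has a type. Types are bounded by $\dim E$. The first part applies to a point of $W$ of the largest type. □

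## 7. Proof of Theorem 3.1

Fix $N$ and $\delta$. Let $\mu$ be given by (2), and let $\Lambda$ be its Lipschitz constant for the Euclidean norm. Since $|v|\le\sum_iv_i$ for $v\ge0$, we have
$$\psi(y+v)\le\psi(y)-\sum_iv_i,\qquad\forall y\in\mathbb R^N,\ \forall v\ge0. \tag{4}$$

**Lemma 7.1.** *There is $\kappa>0$ such that $\mu(y)=\mu(y')=r>0$ implies*
$$\mu\Big(\frac{y+y'}2\Big)\le r-\frac{\kappa}{r}\,|y-y'|^2 .$$

**Proof.** By homogeneity let $r=1$. Then $|y|,|y'|\in[1/\Lambda,1/\delta]$. Put $e=y/|y|$ and $e'=y'/|y'|$. The function $\mu-\delta|\cdot|$ is convex, so
$$1-\mu\Big(\frac{y+y'}2\Big)\ge\frac\delta2\big(|y|+|y'|-|y+y'|\big)\ge\frac{\delta\,|y|\,|y'|\,|e-e'|^2}{4(|y|+|y'|)}.$$
The map $e\mapsto e/\mu(e)$ is Lipschitz on the Euclidean unit sphere, and it sends $e,e'$ to $y,y'$. The estimate follows. □

**Proof of Theorem 3.1.** Put
$$r_0=\min\Big\{\frac{\delta^2}{4\Lambda},\frac{4\kappa}{\Lambda}\Big\}.$$
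By Lemma 4.2 it suffices to prove uniqueness of the nearest point of $S_K$ to a point $x$ at $M_{N,\delta}$-distance $r\in(0,r_0)$. Suppose that $a\ne b$ are two nearest points. Then $|a-b|\le2r/\delta$.

We claim that
$$a_i>0=b_i\quad\Longrightarrow\quad x_i-a_i=\|x-a\|_\infty. \tag{5}$$
Suppose instead that $x_i-a_i<\|x-a\|_\infty$. Let $a'$ be obtained from $a$ by decreasing the $i$-th coordinate by a small $t>0$. Then $a'/|a'|\in S_K$ and $\|x-a'\|_\infty\le\|x-a\|_\infty$. So $\mu(x-a')\le r-\delta t$ by (4). Since $a_i\le|a-b|$,
$$\Big|a'-\frac{a'}{|a'|}\Big|=1-|a'|\le1-|a'|^2\le2ta_i\le\frac{4rt}\delta .$$
Hence
$$\mu\Big(x-\frac{a'}{|a'|}\Big)\le r-\delta t+\frac{4\Lambda rt}{\delta}<r.$$
This contradiction proves (5).

If $\operatorname{supp}a\not\subset\operatorname{supp}b$, then (5) gives an index $i$ with
$$\|x-b\|_\infty\ge x_i>x_i-a_i=\|x-a\|_\infty.$$
If $\operatorname{supp}b\not\subset\operatorname{supp}a$, we get the opposite strict inequality. So one of the two supports contains the other.

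Consequently $m=(a+b)/2$ satisfies $m/|m|\in S_K$. Moreover, $1-|m|\le1-|m|^2=|a-b|^2/4$. By Lemma 7.1,
$$\mu\Big(x-\frac m{|m|}\Big)\le r-\Big(\frac\kappa r-\frac\Lambda4\Big)|a-b|^2<r,$$
a contradiction. □

## 8. Collapsibility implies the Chebyshev property

**Lemma 8.1.** *Let $A\subset\mathbb R^N$ be compact. Suppose that there is a Lipschitz map $g:\mathbb R^N\to\mathbb R^N$ such that $g(c)$ is the least element of $\{a\in A\mid a\ge c\}$ whenever this set is nonempty. Then $A$ is Chebyshev w.r.t. $M_{N,\delta}$ for all small $\delta>0$.*

**Proof.** Fix $x$ and put $g_t=g(x-t\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. The function $t\mapsto\psi(x-g_t)$ has a Lipschitz constant $C$ that does not depend on $x$.

If $a\in A$ and $t=\|x-a\|_\infty$, then $g_t\in A$ and
$$x-t\mathbf 1\le g_t\le a\le x+t\mathbf 1.$$
In particular, for $t_0=\min_{a\in A}\|x-a\|_\infty$, the point $a_0=g_{t_0}$ belongs to $A$ and $\|x-a_0\|_\infty=t_0$. For any $a$ and $t$ as above, (4) gives
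$$\mu(x-a)-\mu(x-a_0)\ge(1-C\delta)(t-t_0)+\delta\sum_i(a-g_t)_i .$$
If $C\delta<1$, the right side is positive unless $t=t_0$ and $a=g_t=a_0$. □

We need the following known description of collapsible polyhedra.

**Proposition 8.2.** *Every compact collapsible polyhedron other than a point is PL homeomorphic to a set*
$$X=\{a\in[0,1]^N\mid a_j=1\text{ if } j\prec i\text{ and }a_i>0;\ \ a_ia_j=0\text{ if }\{i,j\}\in\mathcal I\}, \tag{6}$$
*where $\prec$ is a strict partial order on $\{1,\dots,N\}$ and $\mathcal I$ is a set of pairs.*

Indeed, a compact collapsible polyhedron is PL homeomorphic to a finite median, or equivalently CAT(0), cube complex (van de Vel [22]; see also Adiprasito and Funar [3]). Formula (6) is the standard embedding of such a complex, described by Ardila, Owen and Sullivant [5].

In the coordinates (6) least elements exist, but they may jump. The next lemma removes the jumps.

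**Lemma 8.3.** *The set (6) is PL homeomorphic to a polyhedron $A\subset\mathbb R^N$ satisfying the assumption of Lemma 8.1.*

**Proof.** Define $h:\mathbb R^N\to\mathbb R^N$ by recursion along $\prec$:
$$h_i(a)=1-a_i+\max\big(\{0\}\cup\{h_j(a)\mid j\prec i\}\big).$$
These equations can be solved for the $a_i$, so $h$ is a PL homeomorphism. It is Lipschitz and reverses the coordinatewise order. Put $A=-h(X)$.

For $j\preceq i$, let $d(j,i)$ be the number of steps in a longest chain from $j$ to $i$. For $a\in X$ we have
$$h_i(a)=\max\big(\{0\}\cup\{d(j,i)+1-a_j\mid j\preceq i,\ a_j<1\}\big). \tag{7}$$
This follows by induction along $\prec$. If $a_i>0$, then $a_j=1$ for all $j\prec i$, and both sides equal $1-a_i$. If $a_i=0$, use the identity $d(k,i)=1+\max_{k\preceq j\prec i}d(k,j)$ for $k\prec i$.

For $r\in\mathbb R^N$ define $\gamma(r)\in[0,1]^N$ by
$$\gamma_j(r)=\max_{i\succeq j}\ \min\big\{1,\max\{0,\,d(j,i)+1-r_i\}\big\}.$$
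The map $\gamma$ is Lipschitz. By (7), for $a\in X$ and $r\ge0$,
$$h(a)\le r\iff a\ge\gamma(r).$$

Suppose that $h(a)\le r$ for some $a\in X$. Then $r\ge0$, and we claim that $\gamma(r)\in X$. If $k\prec j\preceq i$, then $d(k,i)\ge d(j,i)+1$. So $\gamma_j(r)>0$ implies $\gamma_k(r)=1$ for $k\prec j$, which is the first condition in (6). The second condition holds because $0\le\gamma(r)\le a$.

Thus $\gamma(r)$ is the least element of $\{a\in X\mid h(a)\le r\}$. The map $g(c)=-h(\gamma(-c))$ has the required property. □

A point is Chebyshev w.r.t. every bounded quasiball. Hence Proposition 8.2 and Lemmas 8.1 and 8.3 prove (i) ⇒ (ii) in Theorem 3.2.

## 9. Proofs of Theorems 3.2 and 3.3

As in [1], we order the vertices of the barycentric subdivision by means of a distance function and argue by induction on links.

**Proof of Theorem 3.3.** Let $A$ be the union of $K$. We count $\emptyset$ as a simplex. For simplices $\sigma\subset\tau$, let $C(\sigma,\tau)$ be the set of affine combinations of the vertices of $\tau$ in which the vertices outside $\sigma$ have nonnegative coefficients. Thus $C(\emptyset,\tau)=\tau$, and $C(\tau,\tau)$ is the affine hull of $\tau$. For fixed $\sigma$ these sets form a polyhedral complex, with the same face relations as the simplices $\tau\supset\sigma$. Denote its union by $T_\sigma$.

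Let $\sigma\ne\emptyset$, and let $p$ be a relative interior point of $\sigma$. The set $T_\sigma$ is a cone with vertex $p$ and agrees with $A$ near $p$. Since $M$ is bounded, points close to $p$ have the same nearest points in $T_\sigma$ as in $A$. Dilating about $p$, we see that $T_\sigma$ is Chebyshev.

Put $f(a)=\mu_M(-a)$ and $\varphi(a)=(f(a),|a|^2)$, and compare values of $\varphi$ lexicographically. On each nonempty closed convex set, $\varphi$ has a unique minimizer. If $\varphi(b)<\varphi(a)$, then $\varphi<\varphi(a)$ on the whole segment $(a,b]$. So a local minimizer of $\varphi$ on a convex set is global.

Let $v_\sigma(\tau)$ be the minimum of $\varphi$ on $C(\sigma,\tau)$, with $v_\emptyset(\emptyset)=+\infty$. Put
$$\mathcal S_\sigma=\{\tau\supsetneq\sigma\mid v_\sigma(\tau)<v_\sigma(\sigma)\}.$$
Let $\Delta_\sigma$ be the complex of chains of $\mathcal S_\sigma$ under inclusion. Then $\Delta_\emptyset$ is the barycentric subdivision of $K$. We prove by descending induction on $\dim\sigma$ that $\Delta_\sigma$ is empty or collapsible. For maximal $\sigma$ it is empty.

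Delete the vertices $\tau$ of $\Delta_\sigma$ in decreasing order of $v_\sigma(\tau)$. Among equal values, delete simplices of larger dimension first. Deleting a vertex with collapsible link is a sequence of elementary collapses. So it suffices to show that each vertex except the last has a collapsible link at the moment of its deletion. That link is the complex of chains of the remaining elements comparable with $\tau$.

Let $m$ minimize $\varphi$ on $C(\sigma,\tau)$. Let $\tau_0$ be the simplex with $\sigma\subset\tau_0\subset\tau$ for which $m$ lies in the relative interior of $C(\sigma,\tau_0)$. Then $v_\sigma(\tau_0)=v_\sigma(\tau)$, so $\tau_0\in\mathcal S_\sigma$. A remaining element $\tau'\subset\tau$ satisfies $v_\sigma(\tau')=v_\sigma(\tau)$. Therefore $m\in C(\sigma,\tau')$, and $\tau'\supset\tau_0$.

*Case 1: $\tau_0\ne\tau$.* The element $\tau_0$ has not yet been deleted, and it is contained in every remaining element comparable with $\tau$. The link is therefore a cone, and so it is collapsible.

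*Case 2: $\tau_0=\tau$.* No proper face of $\tau$ remains. The remaining elements above $\tau$ are the simplices $\tau'\supsetneq\tau$ with $v_\sigma(\tau')<\varphi(m)$. For $\tau'\supset\tau$, the convex sets $C(\sigma,\tau')$ and $C(\tau,\tau')$ agree near $m$. Hence $v_\tau(\tau)=\varphi(m)$, and
$$v_\sigma(\tau')<\varphi(m)\iff v_\tau(\tau')<\varphi(m).$$
So the link is $\Delta_\tau$, which by induction is collapsible or empty.

It remains to show that $\tau$ is the last vertex if $\Delta_\tau$ is empty. For $\sigma=\emptyset$, consider the first time this happens. The current complex has been obtained from the connected complex $\Delta_\emptyset$ by collapses. It is therefore connected, and an isolated vertex is all of it.

For $\sigma\neq\emptyset$, the point $m$ minimizes $f$ on each $C(\sigma,\tau')$ with $\tau'\supset\tau$. These sets cover a neighborhood of $m$ in $T_\sigma$. By Lemma 4.3(ii), $m$ is the unique minimizer of $f$ on $T_\sigma$. Any other remaining element $\tau'$ would satisfy $v_\sigma(\tau')\le\varphi(m)$, and hence $m\in C(\sigma,\tau')$. It would then contain $\tau$ properly and have the same value. So it would have been deleted before $\tau$, a contradiction. □

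**Proof of Theorem 3.2.** The implication (i) ⇒ (ii) was proved in Section 8. The implication (ii) ⇒ (iii) follows from Lemmas 4.2 and 4.3, and (iii) ⇒ (i) follows from Theorem 3.3. Lemma 7.1 gives (ii) ⇒ (iv).

It remains to prove (iv) ⇒ (i) when $\dim X\le2$. Identify $X$ with the Chebyshev set $A$. It is contractible by Lemma 4.3(i). Triangulate $X$, and collapse triangles through free edges as long as possible. If no triangle remains, we have reached a tree, and $X$ is collapsible.

Otherwise let $Z$ be the union of the remaining triangles. Each edge of $Z$ lies in at least two of them. Hence the link of every point $p$ in $Z$ is a graph containing a cycle. This graph is a subgraph of the link of $p$ in $X$, so
$$H_2(Z,Z\setminus\{p\})\to H_2(A,A\setminus\{p\})\quad\text{is nonzero for all }p\in Z. \tag{8}$$

Choose any $x\in\mathbb R^n$, let $p$ maximize $\mu_M(x-\cdot)$ on $Z$, and put $x'=2x-p$. For $q\in Z$,
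$$\mu_M(x'-q)\le\mu_M(x-p)+\mu_M(x-q)\le2\mu_M(x-p)=\mu_M(x'-p).$$
Since $M$ is strictly convex, equality holds throughout only for $q=p$. So the set
$$D=\{a\in A\mid\mu_M(x'-a)<\mu_M(x'-p)\}$$
satisfies $Z\setminus\{p\}\subset D\subset A\setminus\{p\}$. By Lemma 4.3(i), $D$ is contractible. The map in (8) therefore factors through $H_2(A,D)=0$, a contradiction. □
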